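\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\h}{\mathbf h}
\newcommand{\av}{\mathbf a}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

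\begin{document}

\title{Exact capacity of wide sign perceptron networks with many labels and a random readout -- treelike and fully connected architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We determine the memory capacity of networks that have one hidden layer of zero-threshold \emph{sign} perceptrons and choose among $q$ labels through a fixed Gaussian output layer. The inputs are Gaussian, $q\to\infty$, the width and the fan-in are much larger than $\ln q$, and the width is at most polynomial in $q$. Counting $\log_2 q$ bits per pattern, error-free memorization has a sharp threshold at
\[
\frac{1}{\pi\ln 2}\left(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\right)^2\approx 3.432\ \text{ bits per trainable weight.}
\]
We prove this for \emph{treelike} networks with a growing number of equally frequent labels. We also prove it for \emph{fully connected} networks with distinct labels and width up to a constant multiple of the input dimension. Below the threshold, a randomized polynomial-time algorithm finds the weights. The upper bound comes from a random dual that is a spherical spin glass with arcsine covariance, and the algorithm shows that this dual is tight. A fixed number of labels, including the binary case, is not covered.

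\vspace*{0.2in}\noindent{\bf Index Terms: Multi-layer neural networks; Capacity; Associative memory; Random duality; Spin glasses}.

\section{Introduction}

A single sign perceptron stores two binary labels per weight \cite{Cover65,Wendel62}, and linear programming finds the weights. A hidden layer makes the training problem nonconvex, and most of what is then known consists of bounds and replica predictions. This paper treats a family of networks with a hidden layer for which the capacity can again be written in closed form, proved, and attained efficiently.

\subsection{Model, assumptions, and earlier work}

There are $m$ inputs $\x_i\in\mR^n$ with labels $y_i\in\{1,\dots,q\}$, and $d$ hidden neurons. Neuron $j$ reads a prescribed set of $\delta$ input coordinates, its receptive field. Let $\x_i^{(j)}\in\mR^\delta$ be the restriction of $\x_i$ to that set, and let $X^{(j)}$ be the matrix with these rows. Neuron $j$ has a trainable weight vector $\z^{(j)}$ on the unit sphere $\mS^{\delta-1}$. The output layer is a matrix $U\in\mR^{q\times d}$ with rows $\uv_l$. The hidden outputs and the label scores are
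\begin{equation}\label{eq:model}
S_{ij}=\sign\ip{\z^{(j)}}{\x_i^{(j)}},\qquad \s_i=(S_{i1},\dots,S_{id}),\qquad F_{il}=\ip{\uv_l}{\s_i},
\end{equation}
with $\sign(0)=1$. The network outputs the label with the largest score. Disjoint receptive fields give a treelike committee machine (TCM), and $\delta=n$ gives a fully connected one (FCM). The binary machine studied by Stojnic \cite{Sto23} is (\ref{eq:model}) with $q=2$ and $\uv_1=-\uv_2=(1,\dots,1)$.

\medskip\noindent\textbf{Memory capacity:} The data are \emph{memorized} if $F_{iy_i}>F_{il}$ for all $i$ and all $l\ne y_i$. The network has $d\delta$ trainable weights, so its load in nats per weight is $m\ln q/(d\delta)$. The capacity is the load at which the probability that memorizing weights exist drops from one to zero.

\medskip\noindent\textbf{Architecture assumptions:} \textbf{\emph{(i)}} The entries of $U$ are iid standard normals and are not trained. \textbf{\emph{(ii)}} We consider any sequence of networks along which
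\begin{equation}\label{eq:regime}
q\to\infty,\qquad \ln q=o(d),\qquad \ln q=o(\delta),\qquad \ln d=O(\ln q),\qquad \frac{m\ln q}{d\delta}\to b\in(0,\infty).
\end{equation}

\noindent\textbf{Data assumptions:} \textbf{\emph{(i)}} The inputs have iid standard normal entries and are independent of $U$. \textbf{\emph{(ii)}} The label sequence is deterministic. It uses $q_0\le q$ labels, each exactly $m/q_0$ times, and $q_0\to\infty$. The labels are \emph{distinct} if $q_0=m$. Distinct labels with $q=m$ give the usual associative memory task, in which each input must retrieve its own random output vector.

\medskip\noindent\textbf{Earlier work:} Four lines of research are relevant.

\underline{\emph{Rigorous results for perceptrons and committees:}} Mitchison and Durbin \cite{MD89} bounded the capacity of committee machines by counting hidden representations. Using random duality theory, \cite{Sto23} proved that the replica symmetric values of \cite{BHS92,EKTVZ92} are upper bounds for the binary TCM, and \cite{Sto23lift} lowered them. These bounds come without matching lower bounds, because the last step of the method, strong random duality, is unavailable. Two side remarks in \cite{Sto23} prompted the present work. One is that the labels could be $q$-ary. The other is that the FCM should store roughly $d$ times as much as the TCM. For a single nonconvex perceptron, a variational formula for the free energy was recently proved in \cite{OAI26}.

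\underline{\emph{Predictions for wide networks:}} Capacities of wide treelike networks with binary labels are computed by replica methods in \cite{MZ95,BMZ19,ZP21,AMZ24}, and by fully lifted random duality in \cite{Sto24}. Replica symmetry breaks in these models, and the full replica symmetry breaking thresholds of \cite{AMZ24} are found numerically.

\underline{\emph{Associative memories:}} Retrieval of random output vectors is a standard model of factual recall. For linear maps and for networks with a hidden layer, Nichani, Lee, and Bietti \cite{NLB24} showed that the capacity is proportional to the parameter count, up to logarithmic factors. Sharp thresholds for \emph{linear} maps, where the problem is convex, are the subject of \cite{BKNLL26,GGM26}. The linear value is $1/2$ nat per weight. These works are the closest to ours.

\underline{\emph{Spin glasses and algorithms:}} We use the zero-temperature Crisanti--Sommers formula, proved in \cite{CS17,JT17}. Our training rule for one neuron adapts Sellke's two-phase scheme \cite{Sel24}, which joins Bolthausen's iteration \cite{Bol14} to the incremental methods of Subag \cite{Sub21} and Montanari \cite{Mon19}. Versions for a single perceptron at fixed $m/\delta$ appear in \cite{AS22,MZh24}. Reserving some resources for the constraints that fall behind is an idea of Kim and Roche \cite{KR98}.

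\medskip\noindent\textbf{Our contributions:} Set
\begin{equation}\label{eq:const}
\boxed{\ \gamma=\sqrt{\frac2\pi}\left(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\right)\approx 2.181,\qquad b_*=\frac{\gamma^2}{2}\approx 2.379.\ }
\end{equation}
Under the assumptions above we prove the following. \textbf{\emph{(i)}} The capacity of the TCM is $b_*$ nats per weight. \textbf{\emph{(ii)}} For distinct labels and $d=O(n)$, the capacity of the FCM is also $b_*$. This includes $q=m$ with $d$ proportional to $n$, where the threshold is $m\ln m\sim b_*dn$. Where both results apply, the factor $d$ suggested in \cite{Sto23} is therefore asymptotically exact. \textbf{\emph{(iii)}} In both cases, every load below capacity is attained in polynomial time. We know of no earlier proof of a sharp capacity constant for a fully connected nonlinear network of proportional width. Table \ref{tab:1} summarizes the results.

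\begin{table}[h]
\caption{Capacity with a fixed Gaussian readout; the last three rows assume (\ref{eq:regime})}\label{tab:1}
\centering\smallskip
\begin{tabular}{lllc}
\hline\hline
\textbf{Architecture}&\textbf{Labels}&\textbf{Reference}&\textbf{Nats per weight}\\
\hline
Linear map, no hidden layer&distinct&\cite{BKNLL26,GGM26}&$0.5$\\
Sign TCM&equally frequent&this paper&$\mathbf{2.379}$\\
Sign FCM, $d=O(n)$&distinct&this paper&$\mathbf{2.379}$\\
Sign, any receptive fields, $d=q^{o(1)}$&distinct&this paper&$\mathbf{2.379}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Technical analysis}

We write whp for ``with probability tending to one''. The letter $C$ denotes constants that do not depend on the size of the network.

\begin{theorem}[Exact memory capacity]\label{thm:main}
Assume the Gaussian inputs, Gaussian readout, and label sequences described above, together with (\ref{eq:regime}). Suppose that one of the following holds:
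\begin{itemize}
\item[\rm(T)] the receptive fields are disjoint;
\item[\rm(F)] $\delta=n$, $d=O(n)$, and the labels are distinct;
\item[\rm(A)] the receptive fields are arbitrary, $\ln d=o(\ln q)$, and the labels are distinct.
\end{itemize}
If $b>b_*$, then whp no weights memorize the data. If $b<b_*$, then a randomized algorithm whp finds memorizing weights in time polynomial in $m,n,d,q$.
\end{theorem}

Running time is counted in real arithmetic, with access to Gaussian samples and elementary functions. For distinct labels, the algorithmic half needs only (\ref{eq:regime}), whatever the receptive fields are.

Case (T) places no upper limit on $n$, so it covers the classical order of limits in which $n\to\infty$ first. It also covers iid uniform labels when $m/(q\ln q)\to\infty$. Indeed, all classes then have size $(1+o(1))m/q$ whp, and they can be equalized by deleting patterns or by adding dummy ones.

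Put $T=\sqrt{2d\ln q}$. From (\ref{eq:regime}),
\begin{equation}\label{eq:scales}
\frac m\delta\asymp\frac d{\ln q}\to\infty,\qquad \ln q=o(T),\qquad T=o(d),\qquad \gamma d\sqrt{m\delta}=\left(\sqrt{b_*/b}+o(1)\right)mT.
\end{equation}

We freely use Gaussian concentration, the inequalities of Slepian, Sudakov--Fernique, and Dudley, and volumetric bounds on nets \cite{Ver18}. From the same source we use two facts about a class of sets of VC dimension $v$. Its $L^2$ covering numbers at radius $u<1$ are at most $(2/u)^{Cv}$ under every probability measure. The expected largest deviation of its empirical frequencies on $m$ iid samples is at most $C\sqrt{v/m}$; we call this the VC bound.

One neuron realizes at most $(em/\delta)^\delta$ sign vectors on the data. The data are almost surely in general position, so each such vector is realized with no vanishing pre-activation. Finally, $\Phi$ is the standard normal distribution function, $P_V$ is the orthogonal projection onto $V$, and $\hat\x=\x/\|\x\|$.

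We follow the four steps of random duality used in \cite{Sto23}, with a different dual object. The first three give the upper bound, and the fourth shows that it is attained.

\subsection{Upper-bounding the capacity via a spin glass random dual}

\step{1) Algebraic condition for memorization:} For $\s\in\{\pm1\}^d$, $\av\in\mR^m$, and a nonempty $\cD\subseteq\mS^{\delta-1}$, let
\[
\Omega(\s)=\max_{l\le q}\ip{\uv_l}{\s},\qquad M^{(j)}_{\cD}(\av)=\max_{\z\in\cD}\sum_{i=1}^m a_i\sign\ip{\z}{\x_i^{(j)}},\qquad \av^{(j)}=(U_{y_ij})_{i\le m}.
\]
We omit $\cD$ when it is the whole sphere, and we omit $j$ when only one neuron is involved.

\begin{lemma}[Necessary condition]\label{lem:alg}
Memorizing weights satisfy
\[
\sum_{i=1}^m\Omega(\s_i)=\sum_{i=1}^m F_{iy_i}\le\sum_{j=1}^d M^{(j)}(\av^{(j)}).
\]
\end{lemma}
\begin{proof}
The correct label has the largest score, which gives the equality. For the inequality, exchange the sums over $i$ and $j$.
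\end{proof}

\step{2) Identifying the random dual:} Let $\xi(t)=\frac2\pi\arcsin t$. Let $H$ be the centered Gaussian field on $\mS^{\delta-1}$ with covariance $\xi(\ip{\z}{\z'})$, so that
\begin{equation}\label{eq:incr}
\mE\big(H(\z)-H(\z')\big)^2=\tfrac4\pi\angle(\z,\z').
\end{equation}
Write $\cE_\delta=\mE\sup H$. This quantity is nondecreasing in $\delta$.

\begin{lemma}[Random dual of one neuron]\label{lem:dual}
Let $\g\in\mR^m$ be standard normal and independent of the data $X$ of one neuron. There is $\omega(X)\ge0$ with $\mE\,\omega(X)\to0$ such that, for all $\cD$,
\begin{equation}\label{eq:dual}
\mE[M_\cD(\g)\mid X]\le\sqrt m\,\mE\sup_\cD H+\omega(X)\sqrt{m\delta}.
\end{equation}
Moreover, every deterministic $\av\in\mR^m$ satisfies
\begin{equation}\label{eq:weighted}
\mE\max_\z\Big|\sum_i a_i\sign\ip{\z}{\x_i}\Big|\le C\sqrt\delta\,\|\av\|.
\end{equation}
\end{lemma}
\begin{proof}
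Let $\Delta$ be the supremum over $\z,\z'$ of the absolute difference between $\angle(\z,\z')/\pi$ and the fraction of patterns on which the two signs disagree. The disagreement regions have VC dimension $O(\delta)$, so $\mE\Delta\le C\sqrt{\delta/m}$.

Condition on $X$ and choose one point of $\cD$ for each sign vector that $\cD$ realizes. On these points, the mean squared increments of the Gaussian process $m^{-1/2}\sum_i g_i\sign\ip{\z}{\x_i}$ exceed (\ref{eq:incr}) by at most $4\Delta$. Compare this process, by Sudakov--Fernique, with $H$ plus iid $N(0,2\Delta)$ noise (compare \cite{Cha05}). This gives (\ref{eq:dual}) with $\omega(X)=2\sqrt{\Delta\ln(em/\delta)}$, whose mean tends to zero.

For (\ref{eq:weighted}), multiply the $\x_i$ by independent random signs, which preserves their law. Then apply Dudley's inequality to the resulting Rademacher process, using the covering numbers under the measure with masses $a_i^2/\|\av\|^2$.
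\end{proof}

For distinct labels, $\av^{(j)}$ is standard normal. For repeated labels we use the following \emph{rank coupling}. Draw an independent standard normal $\g\in\mR^m$, and rearrange it into a vector $\tilde\g$ ordered like $\av^{(j)}$, breaking ties uniformly at random. Then $\|\av^{(j)}-\tilde\g\|^2/m$ is the squared $2$-Wasserstein distance between the empirical laws of $q_0$ and of $m$ independent normals. Its mean tends to zero, so (\ref{eq:weighted}) gives
\begin{equation}\label{eq:rank}
\mE\max_\z\Big|\sum_i(a_i^{(j)}-\tilde g_i)\sign\ip{\z}{\x_i^{(j)}}\Big|=o(\sqrt{m\delta}).
\end{equation}
Undoing the rearrangement in both $\tilde\g$ and the rows of $X^{(j)}$ yields $\g$ and a standard normal matrix independent of $\g$.

\step{3) Evaluating the random dual:} We need the following result of \cite{CS17,JT17}. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $H_\zeta$ be the centered Gaussian field on $\mS^{\delta-1}$ with covariance $\zeta(\ip{\z}{\z'})$. Then
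\begin{equation}\label{eq:CS}
\lim_{\delta\to\infty}\frac{\mE\sup H_\zeta}{\sqrt\delta}=\frac12\inf_\lambda\left\{\zeta'(0)\lambda(0)+\int_0^1\Big(\zeta''(t)\lambda(t)+\frac1{\lambda(t)}\Big)dt\right\},
\end{equation}
where $\lambda$ ranges over the positive, nonincreasing, concave functions on $[0,1]$. In those papers the linear term appears as an external field of strength $\sqrt{\zeta'(0)}$. The two forms agree by rotation invariance.

\begin{lemma}[Value of the random dual]\label{lem:value}
One has $\cE_\delta\le C\sqrt\delta$ and $\limsup_{\delta\to\infty}\cE_\delta/\sqrt\delta\le\gamma$. If $V\subset\mR^\delta$ is a subspace of dimension $r\le\delta-2$ and $0<\sigma\le1$, then
\begin{equation}\label{eq:band}
\mE\sup\{H(\z):\dist(\z,V)\le\sigma\}\le\sqrt\sigma\,\cE_\delta+\cE_{r+1}.
\end{equation}
\end{lemma}
\begin{proof}
In the metric (\ref{eq:incr}), the sphere has covering numbers at most $(C/u^2)^\delta$. Dudley's inequality gives the first claim.

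We have $\xi'(t)=\frac2\pi(1-t^2)^{-1/2}$ and $\xi''(t)=\frac2\pi t(1-t^2)^{-3/2}$. The point $t_0=1/\sqrt2$ solves $\xi'(t_0)=t_0\xi''(t_0)$. The substitution $t=(1+u^4)^{-1/2}$ gives
\begin{equation}\label{eq:gamma}
\sqrt{t_0\xi'(t_0)}+\int_{t_0}^1\sqrt{\xi''(t)}\,dt=\sqrt{\frac2\pi}\left(1+\int_0^1\frac{2\,du}{1+u^4}\right)=\gamma.
\end{equation}
The function $f=(\xi'')^{-1/2}$ is decreasing, and
\[
\frac{f''(t)}{f(t)}=\frac{3(1-2t^2)}{4t^2(1-t^2)^2}.
\]
Thus $f$ is concave exactly on $[t_0,1]$, and $\lambda(t)=f(\max(t,t_0))$ is nonincreasing and concave. With this $\lambda$, and with $\xi$ in place of $\zeta$, half of the expression in braces in (\ref{eq:CS}) equals (\ref{eq:gamma}).

Let $\zeta$ be a Taylor polynomial of $\xi$. The coefficients of $\xi$ are nonnegative and sum to one, so $\zeta''\le\xi''$ on $[0,1)$. Insert $\lambda+\eta$ into (\ref{eq:CS}) and let $\eta\downarrow0$. This bounds the limit by $\gamma$. The field $H$ is the sum of $H_\zeta$ and an independent field whose mean squared increments are at most $\min\{4(1-\zeta(1)),\frac4\pi\angle(\z,\z')\}$. By Dudley's inequality, the expected supremum of the second field is an arbitrarily small multiple of $\sqrt\delta$ once the degree of $\zeta$ is large. The second claim follows.

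For (\ref{eq:band}), write $\z=P_V\z+\dist(\z,V)\,\e$ with $\e$ a unit vector in $V^\perp$, and put $\z^\circ=(P_V\z,\dist(\z,V))\in\mS^r$. One can travel from $\z$ to $\z'$ by first rotating $\e$ to $\e'$ and then moving $\z^\circ$ to $\z'^\circ$. Hence
\[
\angle(\z,\z')\le\sigma\,\angle(\e,\e')+\angle(\z^\circ,\z'^\circ).
\]
By (\ref{eq:incr}) and Sudakov--Fernique, we may compare $H(\z)$ with $\sqrt\sigma H_1(\e)+H_2(\z^\circ)$, where $H_1,H_2$ are independent fields of the same type. This proves (\ref{eq:band}).
\end{proof}

Given $X$, the variable $M(\g)$ is $\sqrt m$-Lipschitz in $\g$, so its variance is at most $m$. Lemmas \ref{lem:dual} and \ref{lem:value}, together with (\ref{eq:rank}), give $\mE\big(M^{(j)}(\av^{(j)})/\sqrt{m\delta}-\gamma\big)_+\to0$. Averaging over $j$ and using Markov's inequality and (\ref{eq:scales}), we obtain, for any receptive fields,
\begin{equation}\label{eq:supply}
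\sum_{j=1}^dM^{(j)}(\av^{(j)})\le\left(\sqrt{b_*/b}+o(1)\right)mT\qquad\text{whp}.
\end{equation}
For a fixed $\s$, the winning score $\Omega(\s)$ is close to $T$. It remains to show that training cannot profit from steering the $\s_i$ to places where $\Omega$ is smaller.

\step{The winning scores in cases (A) and (T):}

\begin{lemma}[Winning scores]\label{lem:win}
Fix $\theta\in(0,1)$.
\begin{itemize}
\item[\rm(i)] If $\limsup\ln d/\ln q<\theta$, then whp $\Omega(\s)\ge\sqrt{1-\theta}\,T$ for all $\s\in\{\pm1\}^d$.
\item[\rm(ii)] In case {\rm(T)}, whp all weights satisfy $\sum_i\Omega(\s_i)\ge m(\sqrt{1-\theta}\,T-\sqrt d)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau=\sqrt{2(1-\theta)\ln q}$. For fixed $\s$, the variable $\Omega(\s)/\sqrt d$ is the maximum of $q$ independent standard normals. Also $\Phi(\tau)^{q-1}\le\exp(-q^{\theta-o(1)})$. A union bound over the $2^d$ vectors proves (i).

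For (ii), put $\psi(\s)=(\tau-\Omega(\s)/\sqrt d)_+$ and $\lambda=\ln^3q$. When $\psi(\s)>0$, it is at most $\tau$ minus the first normal, and the other $q-1$ normals are below $\tau$. Therefore, for large $q$,
\[
\mE e^{\lambda\psi(\s)}\le1+e^{\lambda\tau+\lambda^2/2}\Phi(\tau)^{q-1}\le2.
\]
So whp $2^{-d}\sum_\s e^{\lambda\psi(\s)}\le q$. Fix such a $U$. By sign symmetry and independence of the blocks, each matrix in $\{\pm1\}^{m\times d}$ is realizable as $S$ with the same probability, which is at most $(em/\delta)^{d\delta}2^{-md}$. The expected number of realizable matrices with $\sum_i\psi(\s_i)\ge m$ is thus at most
\[
e^{-\lambda m}(em/\delta)^{d\delta}q^m=\exp\big(-m\ln^3q+O(m\ln^2q)\big)\to0.\qedhere
\]
\end{proof}

Let $b>b_*$ and take $\theta<1-b_*/b$. Then Lemmas \ref{lem:alg} and \ref{lem:win} and (\ref{eq:supply}) prove the first assertion of Theorem \ref{thm:main} in cases (A) and (T).

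\step{The winning scores in case (F):} Fully connected neurons can be correlated, and they can lower the winning scores by placing their weights near a common subspace. We show that they then lose at least as much in the correct scores. The next lemma measures that loss.

\begin{lemma}[Cost of a common subspace]\label{lem:cost}
Assume {\rm(F)}, let $r=o(d)$, and fix $\epsilon>0$. Whp, all subspaces $V\subset\mR^n$ of dimension at most $r$ and all weights satisfy
\[
\sum_iF_{iy_i}\le mT\Big(\sqrt{b_*/b}\;\frac1d\sum_j\dist(\z^{(j)},V)^{1/2}+\epsilon\Big).
\]
\end{lemma}
\begin{proof}
Condition on data with $\omega(X)=o(1)$, and fix a small $\eta$ with $\eta^{-2}$ an integer. For a given $V$, let $\cD_\sigma=\{\z:\dist(\z,V)\le\sigma\}$ and, ignoring empty sets, put
\[
Y_j=\max_{\sigma\in\{\eta^2,2\eta^2,\dots,1\}}\Big(\frac{M_{\cD_\sigma}(\av^{(j)})}{\sqrt{mn}}-\gamma\sqrt\sigma\Big).
\]
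By (\ref{eq:dual}), Lemma \ref{lem:value}, and $r=o(n)$, each term in the maximum has mean at most $o(1)$, uniformly in $V$. Each term is $n^{-1/2}$-Lipschitz in $\av^{(j)}$. Hence $\mE Y_j\le o(1)$. The $\av^{(j)}$ are independent standard normal vectors, so $\mP(\sum_jY_j\ge\eta d)\le e^{-\eta^2dn/3}$ for large $q$.

The projections $P_V$ have an $\eta^2$-net in operator norm of size $e^{O(rn)}=e^{o(dn)}$. Take a union bound over this net. Rounding $\sigma$ and rounding $V$ each change $\dist(\z,V)^{1/2}$ by at most $\eta$. Thus whp
\[
\sum_iF_{iy_i}\le\sqrt{mn}\sum_j\big(\gamma\dist(\z^{(j)},V)^{1/2}+(1+2\gamma)\eta\big)
\]
for all $V$ and all weights. Now use (\ref{eq:scales}).
\end{proof}

Once the projection of the input on a suitable subspace is fixed, the hidden vector will be sub-Gaussian around its conditional mean. The next lemma bounds the winning score for such vectors. Its failure probability is small enough for a union bound over the correlations between the neurons.

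\begin{lemma}[Winning scores of sub-Gaussian vectors]\label{lem:hole}
Suppose that $\ln d/\ln q$ has a limit in $(0,1/2]$, and fix $\epsilon\in(0,1/2)$. There is an event $\cU$, depending only on $U$ and holding whp, with two properties. First, on $\cU$ one has $\Omega(\s)\ge0.706\,T$ for all $\s$. Second, let $\nu$ be a law on $\{\pm1\}^d$ with mean $\muv$ such that
\begin{equation}\label{eq:subg}
\mE_\nu e^{\ip{\h}{\s-\muv}}\le e^{\|\h\|^2(\ln^2q)/2}\qquad\text{for all }\h\in\mR^d.
\end{equation}
Put $\rho=\|\muv\|^2/d$ and $\cH=\{\s:\Omega(\s)\le(1-\pi\rho/8-\epsilon)T\}$. Then for all large $q$, uniformly in $\nu$,
\[
\mP\big(\cU,\ \nu(\cH)\ge e^{-\ln^3q}\big)\le e^{-d^{2.1}}.
\]
\end{lemma}
\begin{proof}
Let $\cU$ be the event that $\Omega\ge0.706\,T$ everywhere and that the fraction of the $\uv_l$ in every slab of $\mR^d$ is within $q^{-1/5}$ of its Gaussian measure. It holds whp by Lemma \ref{lem:win}(i), since $0.706^2<1/2$, and by the VC bound. As $1-3\pi/32<0.706$, the set $\cH$ is empty on $\cU$ when $\rho>3/4$.

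Assume $\rho\le3/4$ and set $a=\rho/9\le1/12$. Then
\begin{equation}\label{eq:chord}
\sqrt{a\rho}+\sqrt{(1-a)(1-\rho)}\ge1-\pi\rho/8,
\end{equation}
because the left side is concave in $\rho$, equals $1$ at $0$, and exceeds $0.72$ at $3/4$.

Choose a unit vector $\e$ with $\muv=\sqrt{\rho d}\,\e$, and write $\s^\perp=\s-\ip{\s}{\e}\e$. Put $\kappa=d^{-1/3}$ and $k=\lceil q^{1-a-\epsilon/2}/\kappa\rceil$. Call a tuple $(\s_1,\dots,\s_k)$ of sign vectors \emph{spread} if
\[
|\ip{\s_i}{\e}-\sqrt{\rho d}|\le\kappa\sqrt d\quad\text{for all }i,\qquad \ip{\s_i^\perp}{\s_{i'}^\perp}\le\kappa d\quad\text{for all }i\ne i'.
\]
Sample the tuple from $\nu$ one vector at a time, independently of $U$. By (\ref{eq:subg}), a new vector violates one of these conditions with probability at most $(k+1)\exp(-d^{1/3}/(2\ln^2q))$, which is less than $\frac12e^{-\ln^3q}$. Consequently
\begin{equation}\label{eq:tuple}
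\mP\big(\cU,\ \nu(\cH)\ge e^{-\ln^3q}\big)\le\big(2e^{\ln^3q}\big)^k\max_{\text{spread tuples}}\mP(\cU,\ \s_1,\dots,\s_k\in\cH).
\end{equation}

Fix a spread tuple. Put $\tau_1=\sqrt{2a\ln q}$ and $\tau_2=\sqrt{2(1-a-\epsilon)\ln q}$. On $\cU$, at least $N_0=q^{1-a-o(1)}$ labels have $\ip{\uv_l}{\e}\in[\tau_1,\tau_1+1]$. Condition on values of the $\ip{\uv_l}{\e}$ with this property. The components of the $\uv_l$ orthogonal to $\e$ remain independent standard normal vectors.

We have $\|\s_i^\perp\|^2\ge(1-\rho-3\kappa)d\ge d/5$. If one of the selected labels has $\ip{\uv_l}{\s_i^\perp}>\tau_2\|\s_i^\perp\|$, then
\[
\Omega(\s_i)\ge\Big(\sqrt{a\rho}+\sqrt{(1-a-\epsilon)(1-\rho)}-o(1)\Big)T,
\]
and $\s_i\notin\cH$ by (\ref{eq:chord}). For a given label, the $k$ standard normals $\ip{\uv_l}{\s_i^\perp}/\|\s_i^\perp\|$ have correlations at most $5\kappa$. By Slepian's inequality we may compare them with $\sqrt{5\kappa}Z_0+\sqrt{1-5\kappa}Z_i$, where the $Z$'s are iid standard normals. So they are all at most $\tau_2$ with probability at most
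\[
\mP\big(\sqrt{5\kappa}Z_0\le-1\big)+\Phi\Big(\frac{\tau_2+1}{\sqrt{1-5\kappa}}\Big)^k\le e^{-1/(10\kappa)}+e^{-q^{\epsilon/2-o(1)}/\kappa}\le e^{-1/(11\kappa)}.
\]
The maximum in (\ref{eq:tuple}) is therefore at most $e^{-N_0/(11\kappa)}$. The prefactor is $e^{o(N_0/\kappa)}$. Finally, $q\ge d^{2-o(1)}$ gives $N_0/\kappa\ge d^{13/6-o(1)}$.
\end{proof}

To verify (\ref{eq:subg}) we use the Gaussian H\"older inequality \cite[Theorem 1]{CDP15}. If unit vectors $\e_j$ satisfy $\sum_j\e_j\e_j^\top\preceq pI$ and $\x$ is standard normal, then nonnegative functions $f_j$ satisfy
\begin{equation}\label{eq:holder}
\mE\prod_jf_j(\ip{\e_j}{\x})\le\prod_j\big(\mE f_j(\ip{\e_j}{\x})^p\big)^{1/p}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} for $b>b_*$ in case {\rm(F)}]
We have $d^2=O(dn)=O(m\ln q)=O(q\ln q)$. Passing to subsequences, we may assume that $\ln d/\ln q$ has a limit in $[0,1/2]$. A zero limit falls under case (A), so assume the limit is positive. Put $\epsilon_0=q^{-10}$ and $d_0=\min(d,n)$, and fix a small $\epsilon>0$.

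\emph{(i) Rounding the weights.} The matrix with rows $\z^{(j)}$ factors as $GO$. Here $G\in\mR^{d\times d_0}$ has unit rows $G_j$, and $O\in\mR^{d_0\times n}$ has orthonormal rows. Round each $G_j$ to a fixed $\epsilon_0$-net of the sphere. Round $O$ to a fixed $\epsilon_0$-net of such matrices in operator norm. There remain $e^{O(d^2\ln q)}$ choices of $G$ and $e^{O(m\ln^2q)}$ choices of $(G,O)$.

To each $G$ we attach a subspace $V\subset\mR^{d_0}$, starting from $V=\{0\}$. Call $j$ \emph{active} if $\dist(G_j,V)>\epsilon_0$, and let $\e_j$ be the unit vector along $G_j-P_VG_j$. As long as $\sum_{j\text{ active}}\e_j\e_j^\top$ has an eigenvalue above $\ln^2q$, add a corresponding eigenvector to $V$. Each addition lowers the potential $\sum_j\ln(\dist(G_j,V)^2+\epsilon_0^2)$ by at least $\frac12\ln^2q$. The potential has range at most $21d\ln q$, so the process stops with $\dim V\le42d/\ln q$. Now replace each inactive row by its normalized projection on $V$. In total, each weight vector has moved by at most $4\epsilon_0$.

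Whp, every unit $\z\in\mR^n$ has fewer than $2n$ indices $i$ with $|\ip{\z}{\hat\x_i}|\le4\epsilon_0$. Indeed, a net argument bounds the failure probability by $(3/\epsilon_0)^n(5m\epsilon_0\sqrt n)^{2n}$, which tends to zero because $n\le m\le q$. So the rounding changes at most $2dn$ entries of $S$. Also $\max|U_{lj}|=O(\sqrt{\ln q})$ whp. Both sides of the equality in Lemma \ref{lem:alg} therefore change by $O(m\ln^{3/2}q)=o(mT)$. It suffices to rule out rounded weights with
\begin{equation}\label{eq:approx}
\sum_i\Omega(\s_i)\le\sum_iF_{iy_i}+o(mT).
\end{equation}

\emph{(ii) Winning scores on a fresh input.} Fix a rounded $G$ and let $\x\in\mR^{d_0}$ be standard normal. Put
\[
\s(\x)=\sign(G\x),\qquad \muv(\x)=\mE[\s(\x)\mid P_V\x],\qquad \rho(\x)=\|\muv(\x)\|^2/d.
\]
Given $P_V\x$, the inactive coordinates of $\s(\x)$ are constant, and an active coordinate is a function of $\ip{\e_j}{\x}$. By (\ref{eq:holder}) with $p=\ln^2q$ and Hoeffding's lemma, the conditional law of $\s(\x)$ satisfies (\ref{eq:subg}).

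Call $\x$ \emph{deficient} if $\Omega(\s(\x))\le(1-\pi\rho(\x)/8-\epsilon)T$. Apply Lemma \ref{lem:hole} for each value of $P_V\x$, and then use Fubini's theorem and Markov's inequality. This gives
\[
\mP\big(\cU,\ \mP(\x\text{ is deficient}\mid U)>2e^{-\ln^3q}\big)\le e^{\ln^3q-d^{2.1}}.
\]
By a union bound, whp $U$ is such that the deficient inputs have probability at most $2e^{-\ln^3q}$ for every rounded $G$.

\emph{(iii) Winning scores on the data.} Fix such a $U$ in $\cU$. For each $(G,O)$, the vectors $O\x_i$ are iid standard normal. More than $\epsilon m$ of them are deficient with probability at most $2^m(2e^{-\ln^3q})^{\epsilon m}$. This survives the union bound over $(G,O)$.

Let $t_j=\|P_VG_j\|^2$. Two copies of $\ip{G_j}{\x}$ that are conditionally independent given $P_V\x$ have correlation $t_j$, so $\mE\mu_j(\x)^2=\xi(t_j)$. Moreover, $\mu_j(O\x_i)^2$ is a nondecreasing $[0,1]$-valued function of the absolute value of a linear form in $\x_i$. The VC bound for slabs in $\mR^n$ then gives $\frac1m\sum_i\rho(O\x_i)=\frac1d\sum_j\xi(t_j)+o(1)$ whp, uniformly in $(G,O)$.

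Comparing derivatives shows that, for $0\le t\le1$,
\[
1-\frac\pi8\xi(t)=1-\frac14\arcsin t\ge(1-t)^{1/4}.
\]
Put $\beta=\frac1d\sum_j(1-t_j)^{1/4}$. Since $\Omega\ge0.706\,T$ on $\cU$, we conclude that whp all rounded weights satisfy
\[
\sum_i\Omega(\s_i)\ge mT\max\{\beta-3\epsilon,\ 0.7\}.
\]

\emph{(iv) Comparison.} The distance from the $j$th rounded weight vector to $O^\top V$ is $\sqrt{1-t_j}$. By Lemma \ref{lem:cost}, inequality (\ref{eq:approx}) would imply
\[
\max\{\beta-3\epsilon,\ 0.7\}\le\sqrt{b_*/b}\,\beta+2\epsilon.
\]
Since $b>b_*$, the first entry of the maximum forces $\beta=O(\epsilon)$. For small $\epsilon$ this contradicts the second entry.
\end{proof}

\subsection{Attaining the bound in polynomial time}

\step{4) Establishing strong random duality:} A matching algorithm must reach the value $\gamma$ of the dual for one neuron, and it must spread the gain evenly over the patterns. We first solve a problem in a fixed number of Gaussian variables. We then turn its solution into a training rule for one neuron, and finally assemble the network.

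\begin{lemma}[Scalar scheme]\label{lem:scalar}
Let $Z_0,Z_1,\dots$ be iid standard normals and let $\gamma'<\gamma$. There are an integer $K$, a unit vector $(\alpha_0,\dots,\alpha_K)$, and bounded functions $\phi_k=\phi_k(Z_0,\dots,Z_{k-1})$, $1\le k\le K$, orthonormal in $L^2$, such that
\[
\Gamma:=\mE\Big[\sign\Big(\sum_{k=0}^K\alpha_kZ_k\Big)\sum_{k=1}^K\phi_kZ_k\Big]>\gamma'.
\]
\end{lemma}
\begin{proof}
For $t<1$, let $D_t(h)=\frac{d}{dh}\mE\sign(h+\sqrt{1-t}\,Z_0)$. This is twice the $N(0,1-t)$ density at $h$. If $h,h'$ are centered and jointly Gaussian, with variances $t,t'$ and covariance $r$, then
\begin{equation}\label{eq:DD}
\mE D_t(h)D_{t'}(h')=\xi'(r).
\end{equation}
Indeed, the left side is four times the density at the origin of a standard normal pair with correlation $r$. Fix a large integer $J$ and put $K=2J$.

\emph{First phase.} Let $t_0=1/\sqrt2$, $c=\sqrt{t_0/\xi'(t_0)}=\sqrt\pi/2$, and $h_0=\sqrt{t_0}Z_0$. For $k=1,\dots,J+1$, put $f_k=cD_{t_0}(h_{k-1})$. Let $\phi_k$ be the $k$th Gram--Schmidt vector of $f_1,f_2,\dots$, and set
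\[
h_k=\sum_{l=1}^k\mE[f_k\phi_l]\,Z_l.
\]
This is well defined. By induction, $h_{k-1}$ has a nonzero coefficient on $Z_{k-1}$. So $f_k$ depends on $Z_{k-1}$, while the earlier $f$'s do not, and hence $\mE f_k\phi_k>0$.

For $k,l\ge1$ we have $\mE h_kh_l=\mE f_kf_l$. By (\ref{eq:DD}), every $h_k$ has variance $t_0$. The covariances $r_k=\mE h_kh_{k-1}$ satisfy $r_1=0$ and $r_{k+1}=\frac12(1-r_k^2)^{-1/2}$. Therefore $r_k^2=(k-1)/(2k)$, and $r_k\to t_0$.

\emph{Second phase.} Let $\Delta=(1-t_0)/J$ and $t_k=t_0+k\Delta$. Put $B_0=h_J$ and $B_k=B_{k-1}+\sqrt\Delta Z_{J+k}$ for $1\le k\le J$. Define $\alpha$ by $\sum_k\alpha_kZ_k=B_J$, which has variance one. The sequence $W_k=D_{t_k}(B_k)$, $0\le k<J$, is a bounded martingale for the filtration generated by $Z_0,\dots,Z_{J+k}$, and $\mE W_k^2=\xi'(t_k)$. Put
\[
\phi_{J+k+1}=\frac{W_k-W_{k-1}}{\sqrt{\xi'(t_k)-\xi'(t_{k-1})}},\qquad 1\le k<J.
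\]
These are normalized martingale differences, so the whole family $\phi_1,\dots,\phi_K$ is orthonormal.

\emph{The value.} For $k\le J$, average over $Z_{J+1},\dots,Z_K$ and integrate by parts in $Z_k$. The $k$th term of $\Gamma$ becomes $\mE[f_J\phi_k]\,\mE[D_{t_0}(h_J)\phi_k]$. These terms sum to $\mE[f_JD_{t_0}(h_J)]=c\,\xi'(r_J)$.

For $0\le k<J$, the term with index $J+k+1$ equals $\sqrt\Delta\,\mE[W_k\phi_{J+k+1}]$. It is positive for $k=0$. For $k\ge1$ it equals $\sqrt{\Delta(\xi'(t_k)-\xi'(t_{k-1}))}$, which is at least $\int_{t_{k-1}}^{t_k}\sqrt{\xi''}$ by Cauchy--Schwarz. Hence
\[
\Gamma\ge c\,\xi'(r_J)+\int_{t_0}^{1-\Delta}\sqrt{\xi''(t)}\,dt.
\]
By (\ref{eq:gamma}), the right side tends to $\gamma$ as $J\to\infty$.
\end{proof}

The next lemma is stated conditionally on the inputs. This allows arbitrarily many neurons to use the same inputs.

\begin{lemma}[Training one neuron]\label{lem:neuron}
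Let $0<\gamma'<\gamma$. Let $X\in\mR^{m\times\delta}$ and $\g\in\mR^m$ be independent and standard normal. A randomized polynomial-time rule maps $(X,\g)$ to a vector $\z$ with the following property. There is $\omega'(X)\ge0$ with $\mE\,\omega'(X)\to0$ such that, for all $i,i'$,
\[
\Big|\sqrt{m/\delta}\;\mE\big[g_{i'}\sign\ip{\z}{\x_i}\,\big|\,X\big]-\gamma'\mathbf 1_{i=i'}\Big|\le\omega'(X)+C\,\mathbf 1_{i\ne i'}|\ip{\hat\x_i}{\hat\x_{i'}}|.
\]
\end{lemma}
\begin{proof}
Take the objects of Lemma \ref{lem:scalar} and put $\beta=\gamma'/\Gamma\in(0,1)$. We will use a consequence of the Hermite expansion. If $Z,Z'$ are jointly Gaussian standard normal vectors with cross-covariance $rI$, then
\begin{equation}\label{eq:mehler}
|\mathrm{Cov}(f(Z),\tilde f(Z'))|\le|r|\,\|f\|_{L^2}\|\tilde f\|_{L^2}.
\end{equation}

\emph{(i) The rule.} Draw independent standard normal vectors $\vv_0\in\mR^\delta$ and $\g'\in\mR^{K\delta}$. Suppose $\vv_0,\dots,\vv_{k-1}$ have been constructed. Let $P_k$ be the projection onto their orthogonal complement, and write $Z_{il}=\ip{\hat\x_i}{\vv_l}$. Let $A_k\in\mR^{m\times\delta}$ have $i$th row
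\[
\beta\sqrt{\delta/m}\;\phi_k(Z_{i0},\dots,Z_{i,k-1})\,\hat\x_i^\top P_k.
\]
Put $\bar A_k=A_k$ if $[A_1\cdots A_k]$ has operator norm less than one, and $\bar A_k=0$ otherwise. Then $\bar A=[\bar A_1\cdots\bar A_k]$ always has norm less than one.

Take the Cholesky factorization $I-\bar A^\top\bar A=R^\top R$ with $R$ upper triangular. This $R$ extends the factor from the previous step. Let $R_k\in\mR^{K\delta\times\delta}$ consist of its last $\delta$ columns, padded below with zeros. Set
\[
Q_k=\begin{bmatrix}\bar A_k\\ R_k\end{bmatrix},\qquad \vv_k=Q_k^\top\begin{bmatrix}\g\\ \g'\end{bmatrix}.
\]
After $K$ steps, output $\z=\sum_k\alpha_k\vv_k$, normalized to unit length.

\emph{(ii) The joint law.} By construction $Q_k^\top Q_l=\mathbf 1_{k=l}I$, and $Q_k$ is a function of $X,\vv_0,\dots,\vv_{k-1}$. By induction, the law of $(\g,\g')$ given $X,\vv_0,\dots,\vv_k$ is Gaussian with mean $\sum_{l=1}^kQ_l\vv_l$ and covariance $I-\sum_{l=1}^kQ_lQ_l^\top$. It follows that $\vv_0,\dots,\vv_K$ are iid standard normal vectors independent of $X$, and that
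\begin{equation}\label{eq:planted}
\mE[\g\mid X,\vv_0,\dots,\vv_K]=\sum_{k=1}^K\bar A_k\vv_k.
\end{equation}

\emph{(iii) The truncation is rarely used.} Condition on $\vv=(\vv_0,\dots,\vv_K)$ and let $A=[A_1\cdots A_K]$. The rows of $\sqrt mA/\beta$ are iid. Their sub-Gaussian norm is bounded, because the $\phi_k$ are bounded. Let $\Sigma$ be their second moment matrix. The sample covariance bound \cite[Remark 5.40]{Ver12} gives $\|A^\top A/\beta^2-\Sigma\|\le C\sqrt{\delta/m}$ whp.

For $l\le k$, the product $\phi_l\phi_k$ depends only on $(I-P_k)\hat\x$. Given this vector, $P_k\hat\x$ is uniform on a sphere in the range of $P_k$. So the $(l,k)$ block of $\Sigma$ is
\[
\frac{\delta}{\delta-k}\,\mE\big[\phi_l\phi_k\|P_k\hat\x\|^2\,\big|\,\vv\big]\,P_k=\big(\mE[\phi_l\phi_k\mid\vv]+O(1/\delta)\big)P_k.
\]
The variable $\mE[\phi_l\phi_k\mid\vv]$ has mean $\mathbf 1_{l=k}$. By (\ref{eq:mehler}), applied to two independent inputs, its variance is at most $C\,\mE|\ip{\hat\x}{\hat\x'}|\to0$. Thus $\|A\|\le\beta+o(1)$ whp. In other words, $p(X)=\mP(\|A\|\ge1\mid X)$ has mean tending to zero.

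\emph{(iv) The correlations.} Condition on $X$. Each $Z_i=(Z_{i0},\dots,Z_{iK})$ is then standard normal, and $\sign\ip{\z}{\x_i}=\sign\ip{\alpha}{Z_i}$. Put $\Psi(Z)=\sum_k\phi_kZ_k$. In (\ref{eq:planted}), replace $\bar A_k$ by $A_k$ and then $P_k$ by $I$. We have $\mE\ip{(I-P_k)\hat\x_{i'}}{\vv_k}^2=k/\delta$, so Cauchy--Schwarz gives
\[
\sqrt{m/\delta}\;\mE\big[g_{i'}\sign\ip{\z}{\x_i}\mid X\big]=\beta\,\mE\big[\Psi(Z_{i'})\sign\ip{\alpha}{Z_i}\mid X\big]+O\big(\sqrt{p(X)}+\delta^{-1/2}\big).
\]
For $i=i'$ the main term is $\beta\Gamma=\gamma'$. For $i\ne i'$ it is at most $C|\ip{\hat\x_i}{\hat\x_{i'}}|$ in absolute value, by (\ref{eq:mehler}).
\end{proof}

Lemmas \ref{lem:dual}, \ref{lem:value}, and \ref{lem:neuron} use only $\delta\to\infty$ and $m/\delta\to\infty$. Together they show that $\mE M(\g)=(\gamma+o(1))\sqrt{m\delta}$, so the random dual of one neuron is tight.

To assemble the network, define the \emph{lead} of pattern $i$ after $j$ neurons as
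\[
L_i(j)=\min_{l\ne y_i}\sum_{j'\le j}(U_{y_ij'}-U_{lj'})S_{ij'}.
\]
Memorization means that $L_i(d)>0$ for all $i$.

\begin{lemma}[Training the network]\label{lem:network}
Let $b<b_*$, and assume that {\rm(T)} holds or that the labels are distinct. There are $\epsilon>0$ and a polynomial-time procedure with the following properties. It trains the neurons in order, and neuron $j$ uses only $X^{(j)}$, $U$, the labels, the earlier hidden outputs, and fresh randomness. Whp, all but at most $mq^{-1/2}/\max(d,q)$ patterns have $L_i(d)>0$. In case {\rm(T)}, these patterns also satisfy
\begin{equation}\label{eq:barrier}
L_i(j)>\epsilon T-(d-j)/2\qquad\text{for all }0\le j\le d.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\gamma'<\gamma$ and $\epsilon\in(0,1)$ with $\gamma'/\sqrt{2b}>1+6\epsilon$. Choose a constant $\Lambda$ with $q^{\Lambda^2-2}\ge\max(d,q)$. Then choose $0<\eta\le\epsilon^2/\Lambda^2$ with $(1-\eta)\gamma'/\sqrt{2b}>1+6\epsilon$. The first stage has $d_1=d-d_2$ neurons and the second has $d_2=\lfloor\eta d\rfloor$.

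We need one tail bound. Suppose $Y_j$ are independent, at most $wd$ in number, and each $|Y_j|$ is the absolute value of a standard normal. Taylor's theorem gives $\ln\mE e^{\lambda Y_j}\le\lambda\mE Y_j+\lambda^2/2+C|\lambda|^3$ for $|\lambda|\le1$. For fixed $t,w>0$, Doob's inequality with $\lambda=\pm tT/(wd)\to0$ gives
\begin{equation}\label{eq:tail}
\mP\Big(\max_j\Big|\sum_{j'\le j}(Y_{j'}-\mE Y_{j'})\Big|\ge tT\Big)\le q^{-t^2/w+o(1)}.
\end{equation}
We apply this to $Y_j=U_{lj}S_{ij}$.

In case (T) we do not condition on the inputs. Otherwise we condition on all of them, and we restrict to the whp event that
\begin{equation}\label{eq:coh}
\frac1d\sum_j\omega'(X^{(j)})=o(1),\qquad \chi:=\max_j\max_{i\ne i'}|\ip{\hat\x_i^{(j)}}{\hat\x_{i'}^{(j)}}|\le C\sqrt{\frac{\ln q}{\delta}}=o(1).
\end{equation}
The second estimate is a union bound over $dm^2\le q^{O(1)}$ terms.

\emph{(i) First stage.} Outside case (T), train each neuron $j\le d_1$ by Lemma \ref{lem:neuron} with $\g=\av^{(j)}$. In case (T), apply the same lemma to the pair supplied by the rank coupling. Either way, the pairs consisting of column $j$ of $U$ and column $j$ of $S$ are independent over $j$. We claim that, for large $q$ and uniformly in $i$ and $l\ne y_i$,
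\begin{equation}\label{eq:means}
\sum_{j\le d_1}\mE U_{y_ij}S_{ij}\ge(1+6\epsilon)T,\qquad \sum_{j\le d_1}\mE U_{lj}S_{ij}\le o(T).
\end{equation}
Unused labels contribute mean zero. Outside case (T), the claim follows from Lemma \ref{lem:neuron}, (\ref{eq:coh}), and (\ref{eq:scales}).

In case (T), the classes have equal sizes, so by symmetry $\mE U_{y_ij}S_{ij}$ does not depend on $i$. By Lemma \ref{lem:neuron} and (\ref{eq:rank}) it equals $(\gamma'+o(1))\sqrt{\delta/m}$. Also, $\mE U_{lj}S_{ij}$ is the same for all used labels $l\ne y_i$. The sum of $U_{lj}$ over the used labels is independent of their ranks, and hence of $S_{ij}$. Therefore $\mE U_{lj}S_{ij}\le0$ for $l\ne y_i$, which proves (\ref{eq:means}).

Let $\cA=\{i:L_i(d_1)<4\epsilon T\}$. If $i\in\cA$, then after the first stage its correct score is below $(1+5\epsilon)T$ or some wrong score is above $(1+\epsilon)T$. By (\ref{eq:tail}) and (\ref{eq:means}), this has probability at most $q^{-\epsilon^2+o(1)}+q^{1-(1+\epsilon)^2+o(1)}$. Thus $|\cA|\le mq^{-\epsilon^2/2}$ whp.

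\emph{(ii) Second stage.} Put $N=d_2/(4(2\Lambda+4)T)$, so that $N^2\asymp m/\delta\to\infty$. For $j>d_1$, take $\z^{(j)}$ proportional to
\[
\sum_{i\in\cA}U_{y_ij}\hat\x_i^{(j)}+N\g^{(j)},
\]
where $\g^{(j)}\in\mR^\delta$ is a fresh standard normal vector. Condition on a first stage with $|\cA|\le mq^{-\epsilon^2/2}$. The second-stage neurons are then independent. For fixed $i$ and $j$, let $c_l$ be the sum of $\ip{\hat\x_{i'}^{(j)}}{\hat\x_i^{(j)}}$ over $i'\in\cA$ with $y_{i'}=l$. Gaussian regression gives
\begin{equation}\label{eq:hebb}
\mE[U_{lj}S_{ij}\mid X^{(j)}]=\sqrt{2/\pi}\;c_l\Big(N^2+\sum_{l'}c_{l'}^2\Big)^{-1/2}.
\end{equation}
We claim that $\mE U_{lj}S_{ij}\ge1/(2N)$ when $i\in\cA$ and $l=y_i$. We also claim that all other such means are $o(1/N)$, and that they vanish in case (T).

Outside case (T), the relevant $c_l$ equals $1$ and all others are at most $\chi$ in absolute value. Also $\sum_lc_l^2\le1+|\cA|\chi^2=o(N^2)$. The claim follows from (\ref{eq:hebb}).

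In case (T), write $c_l=\mathbf 1_{i\in\cA,\,l=y_i}+c_l'$. The law of $(c'_l)_l$ is invariant under a sign change of any one coordinate, and $\mE\sum_l(c_l')^2\le|\cA|/\delta=o(N^2)$. As a function of $c_l$, the right side $f(c_l)$ of (\ref{eq:hebb}) is odd and increasing. So the other means vanish, and the relevant one equals $\frac12\mE[f(c'_l+1)-f(c'_l-1)]$. With probability $1-o(1)$, we have $f'=(\sqrt{2/\pi}+o(1))/N$ throughout $[c_l'-1,c_l'+1]$. The claim follows again.

\emph{(iii) The leads.} Call pattern $i$ \emph{typical} if, for every $l$, the centered partial sums of $U_{lj}S_{ij}$ stay within $\Lambda T$ in the first stage and within $\epsilon T$ in the second. By (\ref{eq:tail}), a pattern is atypical with probability at most $q^{1-\Lambda^2+o(1)}$. Markov's inequality gives the stated bound on the number of atypical patterns.

Let $i$ be typical and $j\ge d-d_2/2$. If $i\notin\cA$, then $L_i(j)\ge(4\epsilon-2\epsilon-o(1))T>\epsilon T$. If $i\in\cA$, then $L_i(d_1)\ge-2\Lambda T$, and the second stage has already added a mean of at least $d_2/(4N)=(2\Lambda+4)T$ to the correct score. So again $L_i(j)>\epsilon T$.

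In case (T), the difference between the correct score and any wrong score has increments with nonnegative means. Hence $L_i(j)\ge-(2\Lambda+2)T$ for all $j$. Since $T=o(d_2)$, this gives (\ref{eq:barrier}) for $j<d-d_2/2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $b<b_*$]
For distinct labels $m\le q$, so Lemma \ref{lem:network} whp leaves no exceptional pattern. This settles cases (F) and (A).

In case (T), $m$ may be far larger than $q$, and exceptional patterns can occur. Since $m\le d\delta$ for large $q$, their number is whp at most $r=\lceil\delta q^{-1/2}\rceil=o(\delta)$. We remove them by giving up $r$ dimensions in each neuron.

We simulate the procedure of Lemma \ref{lem:network} on a virtual tree with fan-in $\delta-r$, which has the same limiting load. A pattern is \emph{flagged} from the first time its virtual lead violates (\ref{eq:barrier}). Before neuron $j$ is trained, suppose at most $r$ patterns are flagged. Using only the flagged rows of $X^{(j)}$, choose $O_j\in\mR^{\delta\times(\delta-r)}$ with orthonormal columns orthogonal to those rows. The virtual input of an unflagged pattern is $O_j^\top\x_i^{(j)}$, and that of a flagged pattern is a fresh standard normal vector. If more than $r$ patterns are flagged, we declare failure and continue the simulation with fresh inputs only.

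The block $X^{(j)}$ is independent of $U$ and of the earlier neurons. So each virtual block is a standard normal matrix independent of $U$ and of the past, and the simulation has exactly the law analyzed in Lemma \ref{lem:network}. In particular, whp no failure is declared.

Let $\tilde\z^{(j)}$ be the virtual weight vector. Choose $\h_j$ with $\ip{\h_j}{\x_i^{(j)}}=\sign U_{y_ij}$ for the flagged patterns, whose rows are almost surely linearly independent. Take the real weight vector proportional to $O_j\tilde\z^{(j)}+\tau_j\h_j$, with $\tau_j>0$ so small that no unflagged sign changes. Unflagged patterns then receive their virtual hidden outputs, and flagged ones receive $\sign U_{y_ij}$. A pattern that is never flagged has $L_i(d)>0$.

It remains to treat the flagged patterns. For $l\ne l'$, the variables $Y_j=|U_{lj}|-U_{l'j}\sign U_{lj}$ are iid and sub-Gaussian, with mean $\sqrt{2/\pi}>1/2$. So $\mE e^{-\lambda(Y_j-1/2)}\le1$ for some absolute $\lambda>0$. Doob's inequality in reverse time and a union bound over $l,l'$ show that whp
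\[
\sum_{j'>j}Y_{j'}\ge\frac{d-j}2-\frac{3\ln q}{\lambda}\qquad\text{for all }j\text{ and all }l\ne l'.
\]
If pattern $i$ is flagged just after neuron $j$, it satisfied (\ref{eq:barrier}) one step earlier. Thus $L_i(j)\ge\epsilon T-(d-j+1)/2-2\max|U_{lj'}|$, and $\max|U_{lj'}|=O(\sqrt{\ln q})$ whp. Its final real lead is therefore at least $\epsilon T-O(\ln q)$, which is positive by (\ref{eq:scales}).
\end{proof}

\section{Conclusion}

For wide networks of sign perceptrons with Gaussian inputs, many labels, and a fixed Gaussian readout, we found the exact memory capacity in the three cases of Theorem \ref{thm:main}. It is $b_*\approx2.379$ nats, or $3.432$ bits, per trainable weight, about $4.76$ times the value for a linear memory. In these cases the constant does not depend on the connectivity, and polynomial time suffices at every smaller load.

The closed form and the absence of a computational gap have the same source. The function $(\xi'')^{-1/2}$ for the arcsine kernel becomes concave at $t=1/\sqrt2$, which is exactly where the first phase of the training rule ends. The trial function matched by the algorithm is therefore admissible in the spin glass upper bound.

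The theorem does not cover a fixed number of labels, so it does not give the value of the binary capacity considered in \cite{Sto23}. It also leaves aside trained readouts, other activations, and fully connected networks with repeated labels. For fully connected networks with distinct labels, $d/n\to\infty$, and $q$ polynomial in $d$, our algorithm still reaches $b_*$ under (\ref{eq:regime}), but we have not proved a matching upper bound.

\end{document}
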